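\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}

\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}[Lemma]{Theorem}
\newtheorem{Definition}[Lemma]{Definition}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\X}{\mathcal{X}}

\title{On the Reduction from Inducible to Strong Stackelberg Equilibrium for Security Games: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{inducible Stackelberg equilibrium} (ISE) of a security game describes the best outcome that the defender can approach when ties may be broken against her. Guo et al.\ (2019) showed that computing an ISE reduces in polynomial time to computing a \emph{strong Stackelberg equilibrium} (SSE). Their proof uses a characterization of the defender's guaranteed utility, a study of the vertices of best-response polytopes, and a separate construction for targets that the attacker cannot tell apart. We give a short, self-contained proof that needs none of the three. The reduction is a single loop: compute an SSE, stop if the attacked target can be made the unique best response among the remaining targets, and otherwise delete that target. The last SSE is an ISE of the original game. For a game with $n$ targets, arbitrary schedules and rational payoffs, under the standard assumption that coverage helps the defender and hurts the attacker, the loop makes at most $2n$ calls to an exact SSE solver, all with the original schedules.
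\end{abstract}

\section{Introduction}

Stackelberg security games are widely used to plan the protection of airports, flights and ports \citep{tambe11}. A defender commits to a random allocation of her resources, and an attacker who knows its distribution picks a target. Most algorithms for these games compute a \emph{strong Stackelberg equilibrium} (SSE), in which an indifferent attacker picks the target that suits the defender best \citep{kiekintveld09,jain10}.

Under scheduling constraints, the defender may have no way to enforce this choice. \citet{guo19} demonstrated the problem and proposed the \emph{inducible Stackelberg equilibrium} (ISE) in response. Their main theorem (Theorem~9; we use the numbering of their arXiv version) says that computing an ISE reduces in polynomial time to computing an SSE of games with the same class of schedules.

Their proof has three substantial parts. First, it takes from \citet{von04} a formula for the utility that a strategy guarantees. Second, it reduces the inducibility of a target to an SSE computation. This occupies their appendix, which bounds the coordinates of the vertices of a best-response region in the coverage polytope by a rank argument, and then averages vertices. Third, it deals with \emph{identical} targets, those that always give the attacker equal utility. These are grouped into classes, each member receives a coverage interval on which it is the worst of its class, and the interval is encoded in modified payoffs.

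In this paper we prove the same theorem, identical targets included, by a shorter route.
1) We replace the reduction by a loop that deletes the target attacked in the current SSE whenever that target is not inducible in the current game. The loop never looks for identical targets: the order of deletion leaves the right one in place.
2) We verify the output directly from the definition of an ISE. Its optimality follows from one invariant, that some best response always survives, so the formula for the guaranteed utility is not needed.
3) We justify the inducibility test by one application of Cramer's rule, to a linear program with one row per target.

\paragraph{Other Related Works}
The analysis of pessimistic tie-breaking in bimatrix games is due to \citet{von04,von10}; see also the account by \citet{leonardos16}. They obtain the leader's lowest payoff by discarding the follower's weakly dominated strategies and minimizing over each class of payoff-equivalent ones. Lemma~\ref{lem:lower} below is their perturbation argument, and our use of an interior point follows their treatment of full-dimensional best-response regions. The test in Lemma~\ref{lem:test}, which handicaps a target slightly and rewards the defender if it is still attacked, is that of \citet{guo19}; our part there is only the shorter proof, by a standard determinant estimate. The margin it tests is a per-target form of the inducibility gap used by \citet{gan23}. \citet{xu16} relates minimax, strong Stackelberg and Nash equilibria of security games to combinatorial optimization through the equivalence of separation and optimization, a tool that we do not need. Deleting redundant strategies one at a time is familiar from the iterated elimination of weakly dominated strategies. To our knowledge, it has not been observed before that deleting them in the order given by successive SSEs produces an ISE.

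\section{Preliminaries}

\subsection{Security Games and Schedules}

A security game $g$ has a set $T$ of $n$ targets and a finite nonempty set $J$ of joint schedules, the feasible ways of assigning the defender's resources to schedules. Each $j\in J$ covers a subset of $T$. We assume nothing about the structure of $J$ or about how it is described, and it may be exponentially large. Let $\X$ be the simplex of distributions on $J$, and let $c_t(\x)$ be the probability that $\x\in\X$ covers $t$. An attack on $t$ gives the defender ($i=d$) and the attacker ($i=a$) the expected utilities
\[
U_i(\x,t)=c_t(\x)\,U_i^c(t)+(1-c_t(\x))\,U_i^u(t).
\]
As usual, the covered and uncovered payoffs satisfy $U_d^c(t)>U_d^u(t)$ and $U_a^c(t)<U_a^u(t)$. Every game that we construct satisfies these inequalities too. They imply
\begin{equation}\label{eq:opposed}
U_d(\x',t)\le U_d(\x,t)\iff U_a(\x',t)\ge U_a(\x,t),
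\end{equation}
because both sides say that $c_t(\x')\le c_t(\x)$. Payoffs are rationals written in binary. After clearing denominators, which takes polynomial time, they are integers of absolute value at most some integer $M\ge1$.

\subsection{Strong Stackelberg Equilibrium}

The \emph{attack set} of $\x$ is $\Gamma(\x)=\arg\max_{t\in T}U_a(\x,t)$. An SSE is a pair $\langle\x,t\rangle$ that maximizes $U_d(\x,t)$ subject to $t\in\Gamma(\x)$. An \emph{SSE call} returns an arbitrary SSE of a given game. A target $t$ is \emph{inducible} if $\Gamma(\y)=\{t\}$ for some $\y\in\X$.

\section{Motivating Example}

Take four targets and two joint schedules, $\{t_1,t_2,t_3\}$ and $\{t_4\}$. When the first is played with probability $p$, let the utilities be as follows.
\begin{center}
\begin{tabular}{lcccc}
\toprule
 & $t_1$ & $t_2$ & $t_3$ & $t_4$\\
\midrule
Attacker & $2-4p$ & $2-4p$ & $1-2p$ & $4p-2$\\
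Defender & $p-2$ & $5p-3$ & $2p$ & $-4p$\\
\bottomrule
\end{tabular}
\end{center}
The attack set is $\{t_1,t_2\}$ for $p<\frac12$, all of $T$ for $p=\frac12$, and $\{t_4\}$ for $p>\frac12$. If ties are broken against the defender, the best she can do is to approach $-\frac32$, by taking $p$ just below $\frac12$. Only $t_4$ is inducible, so deleting all the non-inducible targets at once would lose this outcome.

Now delete them one at a time. The SSE attacks $t_3$ and has value $1$. As $t_3$ is not inducible, we delete it. The next SSE attacks $t_2$ and has value $-\frac12$. As $t_2$ is always tied with $t_1$, we delete it too. The third SSE attacks $t_1$ at $p=\frac12$ and has value $-\frac32$. Target $t_1$ has now become inducible, and we stop with the correct answer. Of the two identical targets, the SSE picked the one that is better for the defender first, so the worse one survived.

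\section{Inducible Stackelberg Equilibrium}

We recall the definitions of \citet{guo19}.

\begin{Definition}[\textbf{Utility Guarantee}]
For $\x\in\X$, let
\[
U^I(\x)=\limsup_{\x'\to\x}\ \min_{t\in\Gamma(\x')}U_d(\x',t).
\]
\end{Definition}

\begin{Definition}[\textbf{Element}]
Targets $t$ and $t'$ are identical if $U_a(\cdot,t)=U_a(\cdot,t')$ on $\X$. The classes of this equivalence relation are called elements. An element $e$ is inducible if $\Gamma(\y)=e$ for some $\y\in\X$. We write $\tilde U_d(\x,e)=\min_{t\in e}U_d(\x,t)$.
\end{Definition}

\begin{Definition}[\textbf{ISE}]\label{def:ise}
A pair $\langle\x^*,t^*\rangle$ is an ISE if
\begin{enumerate}
\item $\x^*$ maximizes $U^I$ over $\X$; and
\item $t^*$ minimizes $U_d(\x^*,\cdot)$ over an element $e^*$ that maximizes $\tilde U_d(\x^*,\cdot)$ among the inducible elements contained in $\Gamma(\x^*)$.
\end{enumerate}
\end{Definition}

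We need just one easy bound on the utility guarantee.

\begin{Lemma}\label{lem:lower}
If $e\subseteq\Gamma(\x)$ is an inducible element, then $\tilde U_d(\x,e)\le U^I(\x)$.
\end{Lemma}

\begin{proof}
Choose $\y$ with $\Gamma(\y)=e$. For $0<\epsilon\le1$, the attack set of $(1-\epsilon)\x+\epsilon\y$ is $e$, by linearity. Let $\epsilon\to0$ and use the continuity of $\tilde U_d(\cdot,e)$.\footnote{We allow $\x'=\x$ in the limit superior, so that it is defined when $|J|=1$. For $|J|\ge2$ the proof also works under the other convention, since $\{\y:\Gamma(\y)=e\}$ is open in $\X$ and we may take $\y\ne\x$.}
\end{proof}

\section{Computing an ISE}

\subsection{Testing Inducibility}

We use the following textbook fact \citep{schrijver86}. If $A$ has linearly independent rows and $\max\{\mathbf{q}^{\top}\mathbf{v}:A\mathbf{v}=\mathbf{b},\ \mathbf{v}\ge0\}$ is feasible and bounded, then the maximum is attained at a \emph{basic} solution. This is a solution that equals $B^{-1}\mathbf{b}$ on the columns of a nonsingular square matrix $B$ made of columns of $A$, and is zero elsewhere.

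\begin{Lemma}\label{lem:test}
Whether a target $t$ is inducible can be decided by one SSE call, on a game with the same targets and schedules. Its payoffs are integers of $O(n\log(2nM))$ bits, computable in polynomial time.
\end{Lemma}

\begin{proof}
Assume $n\ge2$, since a lone target is inducible, and let $K=(2nM)^n$. We claim that $t$ is inducible if and only if some $\x\in\X$ satisfies
\begin{equation}\label{eq:gap}
U_a(\x,t)-U_a(\x,t')\ge 1/K\qquad\forall\,t'\ne t.
\end{equation}
Sufficiency is clear. Conversely, let $t$ be inducible, and maximize its margin $u$, with slack variables $w_{t'}$:
\[
\begin{aligned}
\max_{\x,u,\mathbf{w}\ge0}\quad&u\\
\text{s.t.}\quad&\textstyle\sum_{j\in J}\bigl(U_a(j,t)-U_a(j,t')\bigr)x_j-u-w_{t'}=0\qquad\forall\,t'\ne t,\\
&\textstyle\sum_{j\in J}x_j=1.
\end{aligned}
\]
The optimum $u^*$ is positive and at most $2M$. There are only $n$ equations. They are independent because of the slack variables, and their coefficients are integers of absolute value at most $2M$. By Cramer's rule at an optimal basic solution, $u^*$ is an integer multiple of $1/|\det B|$, where $|\det B|\le n!\,(2M)^n\le K$. Hence $u^*\ge1/K$, which proves the claim.

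Now multiply all the attacker's payoffs by $K$, and subtract $1$ from both of his payoffs at $t$. In the new game, $t$ is a best response to $\x$ exactly when \eqref{eq:gap} holds. Set the defender's payoffs $(U_d^u,U_d^c)$ to $(2,3)$ at $t$ and to $(0,1)$ elsewhere. She then prefers every attack on $t$ to every other attack. So an SSE of the new game attacks $t$ if and only if \eqref{eq:gap} has a solution.
\end{proof}

\subsection{The Reduction}

For a nonempty set $L\subseteq T$, let $g_L$ be the game obtained from $g$ by subtracting $2M+1$ from both of the attacker's payoffs at every target outside $L$. The attack set of $\x$ in $g_L$ is $\arg\max_{t\in L}U_a(\x,t)$. Thus the other targets are deleted in effect, while the schedules stay as they are. The symbols $\Gamma$, $U_a$, $U_d$ and $U^I$, and the word ``element'', always refer to the original game $g$.

\begin{Theorem}\label{thm:main}
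Computing an ISE reduces in polynomial time to computing an SSE. Specifically, for any security game $g$ with $n$ targets and integer payoffs in $[-M,M]$, the following procedure returns an ISE of $g$. It makes at most $2n$ SSE calls, on games with the targets and schedules of $g$ and with payoffs of $O(n\log(2nM))$ bits.
\begin{enumerate}
\item Set $L=T$.
\item Compute an SSE $\langle\x,t\rangle$ of $g_L$.
\item If $t$ is inducible in $g_L$, return $\langle\x,t\rangle$. Otherwise remove $t$ from $L$ and go to Step~2.
\end{enumerate}
\end{Theorem}

\begin{proof}
\emph{Some best response always survives.} We claim that throughout the procedure
\begin{equation}\label{eq:invariant}
\Gamma(\x)\cap L\ne\emptyset\qquad\forall\,\x\in\X.
\end{equation}
This is true for $L=T$. While it holds, the attack set of $\x$ in $g_L$ is $\Gamma(\x)\cap L$. We remove $t$ only if this set is never $\{t\}$, so \eqref{eq:invariant} is preserved. In particular $L$ never becomes empty, and the procedure returns within $n$ rounds. Each round makes two SSE calls, the second by Lemma~\ref{lem:test} applied to $g_L$, whose payoffs are bounded by $3M+1$. This gives the complexity claims.

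From now on let $L$ be the final set, $\langle\x^*,t^*\rangle$ the output, $V=U_d(\x^*,t^*)$ its value, and $e^*$ the element containing $t^*$. Since the output is an SSE of $g_L$, we have $t^*\in\Gamma(\x^*)\cap L$, hence $e^*\subseteq\Gamma(\x^*)$, and
\begin{equation}\label{eq:upper}
U_d(\x,t)\le V\qquad\text{whenever }t\in\Gamma(\x)\cap L.
\end{equation}
By \eqref{eq:invariant} and \eqref{eq:upper}, $\min_{t\in\Gamma(\x)}U_d(\x,t)\le V$ for every $\x$. Therefore $U^I\le V$ on all of $\X$.

\smallskip
\emph{The element $e^*$ is inducible.} The set $O$ of strategies whose attack set in $g_L$ is $\{t^*\}$ is nonempty by Step~3, and is open in $\X$. So it contains a strategy $\y$ of full support. For any $t\in\Gamma(\y)$, the affine function $U_a(\cdot,t^*)-U_a(\cdot,t)$ vanishes at $\y$ and is nonnegative on $O$, because $t^*\in\Gamma(\z)$ for all $\z\in O$. An affine function with a local minimum in the relative interior of $\X$ is constant on $\X$, so $t$ is identical to $t^*$. Thus $\Gamma(\y)=e^*$, and also $e^*\cap L=\Gamma(\y)\cap L=\{t^*\}$.

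\smallskip
\emph{The target $t^*$ is worst in $e^*$.} Any other $t\in e^*$ lies outside $L$, so it was removed in an earlier round, with an SSE $\langle\x',t\rangle$. The pair $\langle\x^*,t^*\rangle$ was feasible in that round, so $V\le U_d(\x',t)$. Since $t\in\Gamma(\x')$, also $t^*\in\Gamma(\x')$, and \eqref{eq:upper} gives $U_d(\x',t^*)\le U_d(\x^*,t^*)$. By \eqref{eq:opposed}, this comparison depends only on the attacker's utilities, so it carries over to the identical target $t$. Hence
\[
V\le U_d(\x',t)\le U_d(\x^*,t).
\]
So $t^*$ minimizes $U_d(\x^*,\cdot)$ over $e^*$, and $\tilde U_d(\x^*,e^*)=V$.

\smallskip
Finally, by Lemma~\ref{lem:lower}, every inducible element $e\subseteq\Gamma(\x^*)$ satisfies
\[
\tilde U_d(\x^*,e)\le U^I(\x^*)\le V=\tilde U_d(\x^*,e^*).
\]
This gives condition~2 of Definition~\ref{def:ise}. Taking $e=e^*$ shows that $U^I(\x^*)=V$, which gives condition~1.
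\end{proof}

\section{Conclusion}

We have shown that an ISE is the last SSE in a sequence of games obtained by deleting non-inducible attacked targets one at a time. This proves the reduction of \citet{guo19} for arbitrary schedules, with or without identical targets, and with it the existence of an ISE. The reduction never inspects the schedules. It reads only the attacked target from each SSE call and returns the last strategy of Step~2 unchanged, so any exact SSE solver for the given schedules can serve as a black box. If $k$ targets are deleted, it makes $2(k+1)$ calls.

\end{document}
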